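# One Binary Tensor Suffices: Polynomial-Time Estimation of Dense Multi-Linear Ising Models at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-linear Ising model, in which a binary tensor is regressed on a tensor-valued function of a response, and both the regression and the interaction parameters are Kronecker products. Suppose the tensor has $p$ entries and its longest mode has length $p_*$. We show that the interactions can be estimated to any prescribed accuracy, in polynomial time, once the sample size exceeds a constant multiple of $p_*^2/p$. No estimator can improve on this order. In particular, a single large cubical tensor of order three or more is enough. Only the spectral norms of the parameters are bounded, so no sparsity or high-temperature condition is needed. Sums of Kronecker products are also covered. For a normal tensor-valued response we recover the sufficient reduction as well. The estimator maximizes the pseudo-likelihood over a semidefinite relaxation of the Kronecker products. The key step is to prove that this relaxation maps every vector to a set of small Gaussian width.

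## 1 Introduction

Binary arrays with several modes record ties in multilayer networks, thresholded images, and occurrences of events across space and time. Such an array usually has far more entries than there are observations. Kapla and Bura (2025) proposed the *multi-linear Ising model* for these data, as the binary member of their generalized multi-linear model (GMLM) for sufficient dimension reduction. They argue that Kronecker structure can take the place of sparsity. Their asymptotic theory holds the dimension fixed, and their algorithm runs gradient ascent on a non-concave likelihood with Gibbs-sampled gradients. This leaves open how many observations the model needs, and whether it can be fitted in polynomial time from that many.

For the multi-linear normal distribution much more is known. Drton et al. (2021) and Derksen et al. (2022) determined when the maximum likelihood estimator of a Kronecker covariance exists. Franks et al. (2026) bounded its error, and He and Cheng (2026) showed that, for a fixed tensor order, $np\gtrsim p_*^2$ suffices. This theory uses the invariance and geodesic convexity of the normal likelihood, neither of which is available for binary data.

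General algorithms for Ising models regress each variable on the others. Their sample size grows with $p$. They require bounded *width*, meaning bounded $\ell_1$ norms of the rows of the interaction matrix (Klivans and Meka 2017), or independent random couplings (Chandrasekaran and Klivans 2025). Daskalakis et al. (2025) allow a bounded spectral norm under a modified log-Sobolev inequality. From one observation, Chatterjee (2007a) estimates a scalar temperature under a spectral norm bound. The closest result to ours is that of Dagan et al. (2021), who estimate any bounded-width family of small metric entropy from one observation. For Kronecker products of bounded width, their theorem gives a nearly parametric rate. However, their estimator is then a global optimum over a non-convex set, and their polynomial-time guarantee is for convex families.

Our main contributions are (i) a convex relaxation of the Kronecker products that cannot fit noise on any design, for every shape with $np\gg p_*^2$, (ii) a polynomial-time estimator of the multi-linear Ising model at this sample size, at every temperature and without a width bound, (iii) a lower bound showing that the sample size has the optimal order, and (iv) a guarantee for multi-linear regression with an arbitrary design.

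As an illustration, let the data be one $d\times d\times d$ binary array with interaction matrix $\kappa\,\Omega_3\otimes\Omega_2\otimes\Omega_1$. Let the $\Omega_k$ be symmetric, with zero diagonal and independent entries $\pm d^{-1/2}$. Almost every pair of variables interacts, and the width is of order $d^{3/2}$. For every fixed inverse temperature $\kappa>0$ and all large $d$, our estimator recovers the three factors, up to scale, to any prescribed relative accuracy.

Several ingredients come from earlier work. Judging a relaxation by its Gaussian or Rademacher complexity follows Chandrasekaran and Jordan (2013) and Barak and Moitra (2016). Our Cauchy–Schwarz step for three modes is that of Hopkins et al. (2015). Adding copies of a variable is the symmetric extension of Doherty et al. (2004), whose effect on mean width was computed by Lancien (2016). That a higher constant degree gains an arbitrary constant factor is known for tensors with independent noise entries (Bhattiprolu et al. 2017; Li 2025). The new point is that this gain persists for an *arbitrary* design tensor. We need this because the design in a pseudo-likelihood is the Ising sample itself, about which little is known at low temperature.

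Section 2 fixes notation and Section 3 states the problem. The estimator is defined in Section 4 and the relaxation in Section 5. Section 6 contains the statistical results, and Section 7 discusses their limits. All proofs are in Appendix A.

## 2 Notation

A tensor $\mathcal X$ of order $r\ge1$ has dimensions $p_1\times\dots\times p_r$. For sample size $n$ we set
$$p=\prod_k p_k,\qquad p_*=\max_k p_k,\qquad N=np.$$
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *contraction* is a matrix with $\|K\|\le1$. The vector $\operatorname{diag}K$ is the diagonal of $K$, and $K^\circ$ is $K$ with its diagonal set to zero. We write
$$\mathcal K=\operatorname{conv}\{A_r\otimes\dots\otimes A_1:\ A_k\in\mathbb R^{p_k\times p_k},\ \|A_k\|\le1\}.$$

The *Gaussian width* of $\mathcal V\subset\mathbb R^N$ is $w(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}|\langle g,v\rangle|$, where $g$ is standard normal. A random vector $\xi$ is *$L$-subgaussian* if $\mathbb E e^{\langle a,\xi\rangle}\le e^{L^2\|a\|^2/2}$ for all $a$. The logistic function is $\sigma$, and $\mathrm{kl}(u,v)$ is the Kullback–Leibler divergence between the Bernoulli laws with log odds $u$ and $v$. The constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

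## 3 Problem Formulation

Let $\mathcal F_y$ be a known function of the response with dimensions $q_1\times\dots\times q_r$, where $q_k\le p_k$ and $q=\prod_k q_k$. Put $x_i=\operatorname{vec}\mathcal X_i$ and $f_i=\operatorname{vec}\mathcal F_{y_i}$. Given the responses, the $x_i$ are independent with
$$P(x_i=x\mid y_i)\ \propto\ \exp\big(\langle x,Bf_i\rangle+\langle x,\Omega x\rangle\big),\qquad x\in\{0,1\}^p,\tag{1}$$
where $\Omega$ is symmetric. The multi-linear Ising model has $B=\beta_r\otimes\dots\otimes\beta_1$ and $\Omega=\Omega_r\otimes\dots\otimes\Omega_1$. Its interactions are the entries of $\Omega^\circ$, and $B^T(x-\mathbb Ex)$ is a sufficient reduction (Kapla and Bura 2025, Theorem 1). We pad $\mathcal F_y$ and the $\beta_k$ with zeros, so that $B$ is $p\times p$.

**Condition 1.** For a known $M\ge2$, both $B$ and $\Omega$ belong to $M\mathcal K$.

**Condition 2.** The design satisfies one of the following.

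- (F) The $f_i$ are fixed, with $\sum_i\|f_i\|^2\le M^2np$.
- (G) Before padding, the $f_i$ are i.i.d. $\mathcal N_q(0,\Psi)$, where $\Psi$ is unknown and has eigenvalues in $[1/M,M]$.

For Kronecker products, Condition 1 says exactly that $\|B\|,\|\Omega\|\le M$. As $M$ is arbitrary, every fixed temperature is covered.

**Example 1 (Sums of Kronecker products).** Condition 1 holds for any sum of Kronecker products whose spectral norms add up to at most $M$. This is the extension suggested at the end of Kapla and Bura (2025). It includes the Kronecker sum $A_3\otimes I\otimes I+I\otimes A_2\otimes I+I\otimes I\otimes A_1$, and hence the classical lattice model.

## 4 Maximum Pseudo-Likelihood Estimation

Under (1), the log odds of the entries of $x_i$, each given all the others, form the vector
$$\lambda_i(B,\Omega)=Bf_i+\operatorname{diag}\Omega+2\Omega^\circ x_i .$$
The negative log pseudo-likelihood (Besag 1975) is
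$$L_n(B,\Omega)=\sum_{i=1}^n\sum_{j=1}^p\big\{\log(1+e^{\lambda_{ij}})-x_{ij}\lambda_{ij}\big\}.$$
It is convex and involves no partition function, so the only difficulty is the constraint. Passing to $\mathcal K$ does not remove it. Linear optimization over $\mathcal K$ includes computing the spectral norm of a tensor, which is NP-hard (Hillar and Lim 2013).

We therefore use a larger convex set $\mathcal C_\delta\supset\mathcal K$, constructed in the next section. Our estimator is any pair $\widehat B,\widehat\Omega\in M\mathcal C_\delta$ with
$$L_n(\widehat B,\widehat\Omega)\le\min_{B',\Omega'\in M\mathcal C_\delta}L_n(B',\Omega')+\delta N.\tag{2}$$

## 5 Thin Relaxations

The following property says that a set of matrices cannot fit noise, whatever the design.

**Definition 1 (Thin set).** A set $\mathcal A$ of $N\times N$ contractions is *$\delta$-thin* if, for every $m\in\mathbb R^N$,
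$$w(\{Km:K\in\mathcal A\})\le\delta\sqrt N\|m\|\quad\text{and}\quad w(\{K^Tm:K\in\mathcal A\})\le\delta\sqrt N\|m\|.$$

The set of all contractions has this property only for $\delta$ close to $1$. Our construction has two parameters, $\gamma\ge2$ and an integer $\ell\ge2$. We assume $N\ge\gamma^5p_*^2$.

### 5.1 Grouping the Modes

Round $n$ up to a power of two, and regard the sample index as a collection of extra modes of length two. The enlarged tensor has $P$ entries, with $N\le P<2N$. The squared length of each mode is at most $P/\gamma$. Now merge two modes into one whenever the merged length $d$ still satisfies $d^2\le P/\gamma$, and continue until no merger is possible.

At least three modes remain, because each is shorter than $\sqrt P$. At most four remain, because among five or more the two shortest would satisfy $(dd')^2\le P^{4/5}\le P/\gamma$.

If four remain, the product of any two lengths lies between $\sqrt{P/\gamma}$ and $\sqrt{P\gamma}$. The lengths then differ by at most a factor $\gamma$, and we pad all four to the largest.

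Let $\iota$ be the coordinate embedding of $\mathbb R^N$ into the resulting space of three-way or four-way tensors.

### 5.2 The Relaxation

Attach to each remaining mode a square matrix $U_k$ of indeterminates. Let $\mathbb G$ be the product of the corresponding orthogonal groups. We use the standard moment relaxation of $\mathbb G$ (Lasserre 2001; Gouveia et al. 2010).

**Definition 2 (Pseudo-expectation).** A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on the polynomials of degree at most $4\ell$ in the entries of the $U_k$, such that

- $\widetilde{\mathbb E}1=1$;
- $\widetilde{\mathbb E}Q^2\ge0$ whenever $\deg Q\le2\ell$;
- $\widetilde{\mathbb E}Q=0$ whenever $Q$ vanishes on $\mathbb G$.

The relaxation is
$$\mathcal C=\Big\{K\in\mathbb R^{p\times p}:\ I_n\otimes K=\iota^T\,\widetilde{\mathbb E}\big[\textstyle\bigotimes_kU_k\big]\,\iota\ \text{ for some }\widetilde{\mathbb E}\Big\}.\tag{3}$$

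**Theorem 1 (Thin Relaxation).** *For every $\delta\in(0,1/2]$ there are $\gamma,\ell,\omega\le\delta^{-C}$ such that, whenever $np\ge\omega p_*^2$, the set $\mathcal C_\delta=\mathcal C$ has the following properties.*

*(a) It is compact, convex and symmetric about the origin, and it contains $\mathcal K$.*

*(b) The set $\{I_n\otimes K:K\in\mathcal C_\delta\}$ is $\delta$-thin.*

*(c) For fixed $M$ and $\delta$, a solution of (2) can be computed in time polynomial in the size of the data.*

None of the constants depends on the order $r$.

## 6 Statistical Properties

### 6.1 Multi-Linear Ising Model

**Theorem 2 (Estimation at Every Temperature).** *For every $M\ge2$ and $\varepsilon\in(0,1)$ there are $\delta,\omega>0$, depending only on $M$ and $\varepsilon$, with the following property. Assume model (1), Conditions 1 and 2, and*
$$np\ge\omega\,p_*^2 .$$
*Then, with probability at least $1-\varepsilon$, the polynomial-time estimator (2) satisfies*
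$$\|\widehat\Omega^\circ-\Omega^\circ\|_F^2\le\varepsilon p,\qquad \frac1{np}\sum_{i,j}\mathrm{kl}\big(\lambda_{ij}(B,\Omega),\lambda_{ij}(\widehat B,\widehat\Omega)\big)\le\varepsilon.\tag{4}$$
*Under design (G), after the padded columns are deleted, it also satisfies*
$$\|\widehat B-B\|_F^2\le\varepsilon p.\tag{5}$$

For a $d\times\dots\times d$ tensor of order $r\ge3$, the theorem applies with $n=1$ as soon as $d\ge\omega$. For $p_1\times p_2$ matrices with $p_1\ge p_2$, it applies when $n\ge\omega p_1/p_2$.

**Remark 1 (The factors).** Suppose that $\Omega$ is a Kronecker product, that one factor has zero diagonal, and that $\|\Omega\|_F^2\ge\kappa p$. Rearrange $\Omega=\Omega^\circ$ as a $p_k^2\times(p/p_k)^2$ matrix. It has rank one, and its left singular vector is proportional to $\operatorname{vec}\Omega_k$. The best rank-one approximation of the rearranged $\widehat\Omega^\circ$ is within $2\sqrt{\varepsilon p}$ of it in Frobenius norm. Its left singular vector therefore makes an angle $\vartheta$ with $\operatorname{vec}\Omega_k$ such that $\sin^2\vartheta\le4\varepsilon/\kappa$.

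**Remark 2 (The sufficient reduction).** Suppose all $q$ singular values of $B$ are at least $\kappa$. Let $\Pi$ and $\widehat\Pi$ project onto the column spaces of $B$ and $\widehat B$. Then (5) gives
$$\|\widehat\Pi-\Pi\|_F^2\le2\|(I-\widehat\Pi)\Pi\|_F^2\le2\varepsilon p/\kappa^2 .$$
This is informative when $q$ is a fixed fraction of $p$, so the dimension of the reduction may far exceed $n$. Some condition on the design is needed. In the Curie–Weiss model, one observation cannot separate a constant field from the interaction (Ghosal and Mukherjee 2020).

### 6.2 Optimality

**Theorem 3 (Lower Bound).** *Let $p_*\ge C$. For every estimator $\widehat\Omega$, whatever its running time, there is a multi-linear Ising model with $B=0$ and $\|\Omega\|\le1$ under which*
$$\|\widehat\Omega^\circ-\Omega^\circ\|_F^2\ge c\,p\min\{1,\ p_*^2/(np)\}$$
*with probability at least $1/2$.*

Thus, for each small fixed $\varepsilon$, the sample size needed for (4) is of order $\max\{1,p_*^2/p\}$, with or without a restriction to polynomial time.

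**Remark 3 (No polynomial rate).** Under Conditions 1 and 2, $\varepsilon$ cannot be replaced by a power of $p_*^2/(np)$. Let $L=2\log N$ and $p_1\ge2L^2$. Choose a set $S$ of $2\lfloor p_1/(2L^2)\rfloor$ indices of the first mode. Take $B=I$, and let $f_i$ equal $L$ on the slices in $S$ and zero elsewhere.

Compare $\Omega=0$ with $\Omega=I\otimes A$, where $A$ is the adjacency matrix of a perfect matching of $S$. In both models, all entries of these slices equal one with probability at least $1-1/N$, and the other entries are independent fair coins. The two models are therefore asymptotically indistinguishable. Yet their squared Frobenius distance is of order $p/\log^2N$.

### 6.3 Multi-Linear Normal

The relaxation also applies to multi-linear regression (Hoff 2015), which is the mean model of the normal GMLM. Related work on autoregressions (Li and Xiao 2021) and on tensor isomorphism (Chizewer et al. 2026) relies on a random design. Here the design is arbitrary.

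**Theorem 4 (Arbitrary Designs).** *Let $x_i=Af_i+\epsilon_i$ with $A\in M\mathcal K$ and design (F). Assume that the stacked error vector is $M$-subgaussian. Let $\widehat A$ minimize $\sum_i\|x_i-Kf_i\|^2$ over $K\in M\mathcal C_\delta$, up to $\delta N$. If $np\ge\omega p_*^2$ as in Theorem 1, then $\widehat A$ can be computed in polynomial time and*
$$\frac1{np}\,\mathbb E\sum_i\|(\widehat A-A)f_i\|^2\le CM^3\delta.$$

## 7 Discussion

We have shown that Kronecker structure can replace sparsity for binary tensors, both statistically and computationally. The required sample size has the same order as for the multi-linear normal covariance, and temperature affects only the constants. The proof does not require the parameter space to be a manifold, which is why sums of Kronecker products come at no extra cost.

The results have three limits. First, the exponent in the running time is large and grows as $\varepsilon$ decreases, so the estimator is not a practical procedure. Second, Remark 3 rules out fast rates in our class, but it does so through nearly deterministic entries. We do not know whether the parametric rate is attainable in polynomial time at low temperature when the conditional log odds are bounded and $\|\Omega^\circ\|_F^2\asymp p$. Third, (5) concerns responses of high dimension. For a scalar or categorical response we recover the interactions and the conditional probabilities, but we do not prove that $B$ is recovered.

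## Appendix A. Proofs

We use Gaussian concentration, Sudakov's inequality, the Hanson–Wright inequality and the usual norm bounds for random matrices, all as in Vershynin (2018). We also need three further facts.

**Subgaussian comparison** (Talagrand; see Vershynin 2018, Section 8.6). If $\xi$ is $L$-subgaussian and $\mathcal V$ is a fixed set, then
$$\mathbb E\sup_{v\in\mathcal V}|\langle\xi,v\rangle|\le CL\,w(\mathcal V).\tag{6}$$

**Gaussian decoupling.** If $g,g'$ are i.i.d. centered normal vectors and $\Phi$ is convex, then
$$\mathbb E\,\Phi(gg^T-\mathbb Egg^T)\le\mathbb E\,\Phi(2gg'^T).\tag{7}$$
This is Jensen's inequality, applied conditionally on $(g+g')/\sqrt2$.

**The Haagerup–Thorbjørnsen inequality** (1999, Theorem 3.3; see also Pisier 2014). Let $Y_s$ be independent $d\times d$ matrices with i.i.d. standard normal entries, and let $R_s$ be fixed matrices with at most $k$ rows and columns. Then
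$$\mathbb E\Big\|\sum_sY_s\otimes R_s\Big\|\le C\sqrt{d+\log k}\,\max\Big\{\Big\|\sum_sR_s^TR_s\Big\|,\Big\|\sum_sR_sR_s^T\Big\|\Big\}^{1/2}.$$
The sources treat complex $Y_s$. The real case follows by conditioning on the real parts.

We need a version for $d_1\times d_2$ matrices $Y_s$. Suppose $d_1\ge d_2$. Add rows and cut $Y_s$ into $\lceil d_1/d_2\rceil$ square blocks, where the $t$-th block has coefficient $e_t\otimes R_s$. The case $d_1<d_2$ follows by transposition. If $\log(kd_1d_2)\le C\min(d_1,d_2)$, this gives
$$\mathbb E\Big\|\sum_sY_s\otimes R_s\Big\|\le C\Big(d_1\Big\|\sum_sR_s^TR_s\Big\|+d_2\Big\|\sum_sR_sR_s^T\Big\|\Big)^{1/2}.\tag{8}$$

### A.1 The Relaxation

Let $y,z$ be vectors of polynomials of degree at most $2\ell$ that have unit length on $\mathbb G$. For every matrix $T$,
$$\widetilde{\mathbb E}\langle y,Tz\rangle\le\|T\|,\tag{9}$$
because $\|T\|(\|y\|^2+\|z\|^2)/2-\langle y,Tz\rangle$ is a sum of squares of linear forms in $(y,z)$.

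**Lemma 1.** *Let $D=d_1d_2$ and $\min(d_1,d_2)\ge\ell\log D$. Let $V_1,V_2,V_3,V_4$ be among the $U_k$, with repetitions allowed, and of orders $d_1,d_2,d_2,d_1$. Let $Y_s$ be independent $d_1\times d_2$ standard normal matrices, and let $Z_s$ be fixed $d_2\times d_1$ matrices. Put $H=\sum_sY_s\otimes Z_s$ and*
$$a=d_1\Big\|\sum_sZ_s^TZ_s\Big\|+d_2\Big\|\sum_sZ_sZ_s^T\Big\|,\qquad b=(d_1+d_2)\Big\|\sum_sZ_s\otimes Z_s^T\Big\|.$$
*Then $\mathbb E\|H\|\le C\sqrt a$. Moreover, for every fixed $D\times D$ matrix $W$,*
$$\Phi(W):=\mathbb E\sup_{\widetilde{\mathbb E}}\widetilde{\mathbb E}\big\langle H,(V_1\otimes V_3)W(V_2\otimes V_4)^T\big\rangle\le C\sqrt D\,\|W\|_F\,a^{1/4}(a/\ell+b)^{1/4}.$$

*Proof.* The bound on $\mathbb E\|H\|$ is (8). We bound $\Phi$ in two norms and then interpolate.

If $W=uv^T$ with unit vectors $u,v$, then (9) applies to $(V_1\otimes V_3)u$ and $(V_2\otimes V_4)v$. Since $\Phi$ is sublinear,
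$$\Phi(W)\le C\sqrt a\,\|W\|_* .\tag{10}$$

For the second bound, let $v_k$ be $\operatorname{vec}V_k$, scaled to have unit length on $\mathbb G$. Each $v_k$ carries two indices. The first is contracted with $H$ and the second with $W$. After reordering indices,
$$\big\langle H,(V_1\otimes V_3)W(V_2\otimes V_4)^T\big\rangle=D\,\big\langle v_1\otimes v_3,(H\otimes W)(v_2\otimes v_4)\big\rangle.\tag{11}$$
Introduce the polynomial vectors
$$y=v_1\otimes v_3^{\otimes\ell}\otimes v_4^{\otimes(\ell-1)},\qquad z=v_2\otimes v_3^{\otimes(\ell-1)}\otimes v_4^{\otimes\ell},$$
both of degree $2\ell$.

For $i,j\le\ell$, define a matrix $T_{ij}$ as follows. It acts as $H\otimes W$ from the positions of $v_2$ and the $j$-th copy of $v_4$ in $z$, to the positions of $v_1$ and the $i$-th copy of $v_3$ in $y$. It identifies the remaining $v_3$ positions in order, and likewise the remaining $v_4$ positions. On $\mathbb G$, each $D\langle y,T_{ij}z\rangle$ equals (11). By (9),
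$$\Phi(W)\le D\,\mathbb E\|T\|,\qquad T=\ell^{-2}\sum_{i,j}T_{ij}.$$

In every $T_{ij}$, the matrix $Y_s$ acts in the same place, from the first index of $v_2$ to the first index of $v_1$. Hence
$$T=\sum_sY_s\otimes R_s,\qquad R_s=\ell^{-2}\sum_{i,j}Z_s^{ij}\otimes W^{ij}.$$
Here $Z_s^{ij}$ acts on the other first indices and $W^{ij}$ acts on all the second indices. They equal $Z_s\otimes I$ and $W\otimes I$, up to permutations of tensor factors that do not depend on $s$.

Consider $\sum_s(Z_s^{ij})^TZ_s^{i'j'}$. If $i=i'$, the two copies of $Z_s$ have the same output position, and the norm is $\|\sum_sZ_s^TZ_s\|$. If $i\ne i'$, they act on different positions, and the norm is $\|\sum_sZ_s\otimes Z_s^T\|$. A fraction $1/\ell$ of the quadruples $(i,j,i',j')$ has $i=i'$. Therefore
$$\Big\|\sum_sR_s^TR_s\Big\|\le\|W\|^2\Big(\frac1\ell\Big\|\sum_sZ_s^TZ_s\Big\|+\Big\|\sum_sZ_s\otimes Z_s^T\Big\|\Big).$$
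The same argument with the input positions $j,j'$ bounds $\|\sum_sR_sR_s^T\|$, with $Z_sZ_s^T$ in the first term. The $R_s$ have dimension at most $D^{4\ell}$, so (8) gives
$$\Phi(W)\le CD\,(a/\ell+b)^{1/2}\|W\|.\tag{12}$$

Finally, split the singular values of $W$ at a level $\tau$. This writes $W=W'+W''$ with $\|W'\|\le\tau$ and $\|W''\|_*\le\|W\|_F^2/\tau$. Apply (12) to $W'$ and (10) to $W''$, and minimize over $\tau$. ∎

**Proof of Theorem 1.** *(a)* The pseudo-expectations form a closed convex set. It is bounded, since the identities $\sum_j(U_k)_{ij}^2=1$ give $\widetilde{\mathbb E}Q^2\le1$ for every monomial $Q$ of degree at most $2\ell$, by induction on the degree. Changing the sign of one $U_k$, or transposing all of them, preserves $\mathbb G$. So $\mathcal C$ is compact, convex, and closed under negation and transposition. By (9), its elements are contractions.

If $K$ is a Kronecker product of contractions, then $I_n\otimes K=\iota^T(\bigotimes_kA_k)\iota$ for contractions $A_k$ on the grouped modes. By the singular value decomposition, each $A_k$ is the mean of a random orthogonal matrix. Taking these matrices independent gives a true expectation on $\mathbb G$. Hence $\mathcal K\subset\mathcal C$.

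*(b)* By Jensen's inequality, we may replace $\iota g$ by a standard normal tensor $g$ on the whole grouped space. By the symmetries in (a), it then suffices to bound
$$w_m=\mathbb E\sup_{\widetilde{\mathbb E}}\widetilde{\mathbb E}\big\langle g,(\textstyle\bigotimes_kU_k)m\big\rangle$$
for every fixed unit tensor $m$. We will choose $\omega$ so that $P^{1/4}\ge\ell\log P$.

*Four modes.* Their common length $d$ satisfies $P\le d^4\le\gamma^3P$ and $d^2\le P$. View $g$ and $m$ as $d^2\times d^2$ matrices. Then $g=\sum_{i,j}Y_{ij}\otimes e_ie_j^T$. In Lemma 1 we have $a=2d^2$ and $b=2d$, because $\sum_{i,j}e_ie_j^T\otimes e_je_i^T$ is a permutation matrix. Thus
$$w_m\le C\gamma^{3/2}(1/\ell+1/d)^{1/4}\sqrt P\le C\gamma^{3/2}\ell^{-1/4}\sqrt P.\tag{13}$$

*Three modes.* Label them $0,1,2$ so that $d_0\le d_2\le d_1$, and put $D=d_1d_2$. From $d_k^2\le P/\gamma$ we obtain $d_0\ge\gamma$ and $d_2\ge P^{1/4}$.

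Unfold $m$ as a $d_0\times D$ matrix and split its singular values at $\tau=L/\sqrt{d_0}$, where $L>0$ is chosen below. This gives $m=m'+m''$ with $\|m'\|\le\tau$, $\|m'\|_F\le1$ and $\|m''\|_*\le1/\tau$. The same unfolding of $g$ has expected norm at most $2\sqrt D$. Applying (9) to each rank-one term of $m''$,
$$w_{m''}\le2\sqrt D/\tau=2\sqrt P/L.$$

Let $g_s$ and $m_t$, for $s,t\le d_0$, be the $d_1\times d_2$ slices of $g$ and $m'$. Put $G_{st}=\langle g_s,U_1m_tU_2^T\rangle$. The polynomial to be bounded is $\langle U_0,G\rangle$. The Cauchy–Schwarz inequality for $\widetilde{\mathbb E}$ gives
$$\big(\widetilde{\mathbb E}\langle U_0,G\rangle\big)^2\le d_0\,\widetilde{\mathbb E}\|G\|_F^2 .$$
Transposing one of the two factors in $G_{st}^2$,
$$\|G\|_F^2=\Big\langle\sum_sg_s\otimes g_s^T,\ (U_1\otimes U_2)W(U_2\otimes U_1)^T\Big\rangle,\qquad W=\sum_tm_t\otimes m_t^T.$$
Here $\|W\|_F^2=\sum_{t,t'}\langle m_t,m_{t'}\rangle^2\le\tau^2$.

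On $\mathbb G$, the mean of $\|G\|_F^2$ over $g$ is the constant $d_0\|m'\|_F^2\le d_0$. By (7), the centered part of $\sum_sg_s\otimes g_s^T$ may be replaced by $2\sum_sg_s\otimes Z_s$, where the $Z_s$ are independent standard normal $d_2\times d_1$ matrices. We apply Lemma 1 conditionally on the $Z_s$.

Each $d_k$ is at most the product of the other two, so the usual norm bounds give $\mathbb Ea\le CP$. Next, $\mathbb E[Z_s\otimes Z_s^T]$ is a permutation matrix. By (7) and the first claim of Lemma 1,
$$\mathbb Eb\le2d_1(d_0+C\sqrt P)\le CP/\sqrt\gamma.$$
Set $\theta=(1/\ell+\gamma^{-1/2})^{1/4}$. Lemma 1 and Hölder's inequality yield
$$w_{m'}^2\le d_0\big(d_0+C\sqrt D\,\tau\sqrt P\,\theta\big)\le P/\gamma+CL\theta P.$$
With $L=\theta^{-1/3}$ we obtain
$$w_m\le C\theta^{1/3}\sqrt P.\tag{14}$$

Take $\gamma=C\delta^{-24}$, then $\ell=\lceil C\gamma^6\delta^{-4}\rceil$, and then $\omega=C\ell^5$, with successively large constants. Since $\omega\le N\le P<2N$, we have $P^{1/4}\ge\ell\log P$, and both (13) and (14) are at most $\delta\sqrt N$.

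*(c)* A pseudo-expectation is described by $N^{O(\ell)}$ moments. The polynomials of degree at most $4\ell$ that vanish on $\mathbb G$ form the kernel of the Gram matrix of the monomials under Haar measure. For fixed $\ell$, this matrix is rational and computable in polynomial time (Collins and Śniady 2006). So all the linear constraints, including the block form in (3), are explicit. Haar expectation satisfies them, with $K=0$.

For any functional satisfying these constraints, the moment matrix vanishes on the kernel of the Haar moment matrix. On the orthogonal complement, the Haar moment matrix has eigenvalues at least $2^{-\mathrm{poly}(N)}$, by rationality. Within the constraint space, the feasible set therefore contains a ball of radius $2^{-\mathrm{poly}(N)}$ around a known point. It is also bounded and has an efficient separation oracle. The ellipsoid method (Grötschel et al. 1988, Chapter 4) then minimizes $L_n$ over two copies of this set, to the accuracy in (2), in polynomial time. ∎

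### A.2 The Ising Model

We first record two closure properties of thin sets.

**Lemma 2.** *Let $\mathcal A$ and $\mathcal A'$ be $\delta$-thin, with $\delta\le1$.*

*(a) If $\mathcal V$ lies in the unit ball and $w(\mathcal V)\le s\sqrt N$, then $w(\mathcal A\mathcal V)\le C(\delta+\sqrt s)\sqrt N$. In particular, $\mathcal A\mathcal A'$ is $C\sqrt\delta$-thin.*

*(b) The set $\{K^\circ/2:K\in\mathcal A\}$ is $\delta$-thin, and $w(\{\operatorname{diag}K:K\in\mathcal A\})\le\delta N$.*

*Proof.* (a) By Sudakov's inequality, $\mathcal V$ contains a $\sqrt s$-net with at most $e^{CsN}$ points. For each point $v$ of the net, the function $g\mapsto\sup_K|\langle g,Kv\rangle|$ is $1$-Lipschitz and has mean at most $\delta\sqrt N$. By Gaussian concentration, the expected maximum over the net is at most $\delta\sqrt N+C\sqrt{sN}$. Passing from the net to $\mathcal V$ adds at most $\sqrt s\,\mathbb E\|g\|$. For products, take $\mathcal V=\mathcal A'm$, and argue in the same way for the transposes.

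(b) Let $\eta$ be a vector of independent random signs, and let $S$ be the diagonal matrix with diagonal $\eta$. Then $K-K^\circ=\mathbb E[SKS]$ and $\operatorname{diag}K=\mathbb E[SK\eta]$. Given $\eta$, the vector $Sg$ is standard normal. Both claims follow from Jensen's inequality and Definition 1. ∎

The next lemma is the only place where the Ising distribution enters. Its first part uses the method of Chatterjee (2007b). Its second part conditions on a random subset of the variables, in the spirit of Dagan et al. (2021).

**Lemma 3.** *Let $x\in\{0,1\}^N$ have an Ising distribution with conditional log odds $\lambda=h+Jx$. Here $h$ is arbitrary, and $J$ is symmetric with zero diagonal and $\|J\|\le4M$. Let $\psi$ be bounded, with bounded first and second derivatives, and set*
$$\xi^\psi_j=\psi(\lambda_j)\big(x_j-\sigma(\lambda_j)\big).$$
*Then $\xi^\psi$ is $C$-subgaussian. Moreover, for every $\delta$-thin set $\mathcal A$,*
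$$\mathbb E\sup_{K\in\mathcal A}|\langle\xi^\psi,K^\circ x\rangle|\le C\delta N.$$
*The constants depend only on $M$ and $\psi$.*

*Proof.* Fix $a\in\mathbb R^N$ and put $S=\langle a,\xi^\psi\rangle$. For a function $G$ of $x$, let $\partial_iG$ be its value at $x_i=1$ minus its value at $x_i=0$. Let $\phi_j(u)=\psi(u)(x_j-\sigma(u))$. Taylor's formula gives
$$\partial_iS=a_i\psi(\lambda_i)+\sum_jJ_{ij}a_j\phi_j'(\lambda_j)+O\Big(\sum_jJ_{ij}^2|a_j|\Big).$$
The symmetric matrix $(J_{ij}^2)$ has row sums at most $\|J\|^2$, and hence norm at most $\|J\|^2$. It follows that $\|(\partial_iS)_i\|\le C\|a\|$ at every $x$.

Write $\sigma_i=\sigma(\lambda_i)$. For any $G$,
$$\mathbb E[(x_i-\sigma_i)G\mid x_{-i}]=\sigma_i(1-\sigma_i)\,\partial_iG.$$
For $t\ge0$, the inequality $|e^u-e^v|\le|u-v|(e^u+e^v)$ gives
$$\sigma_i(1-\sigma_i)\,|\partial_ie^{tS}|\le t\,|\partial_iS|\;\mathbb E[e^{tS}\mid x_{-i}].$$
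Neither $\lambda_i$ nor $\partial_iS$ depends on $x_i$. Therefore
$$\mathbb E[Se^{tS}]\le Ct\,\mathbb E\Big[e^{tS}\sum_i|a_i||\partial_iS|\Big]\le Ct\|a\|^2\,\mathbb Ee^{tS}.$$
Integrating $\frac{d}{dt}\log\mathbb Ee^{tS}$ over $[0,1]$ proves the first claim.

For the second, let $I$ be a uniformly random subset of $\{1,\dots,N\}$, with coordinate projection $\Pi_I$. Since $K^\circ=4\,\mathbb E_I[\Pi_IK\Pi_{I^c}]$,
$$\mathbb E\sup_K|\langle\xi^\psi,K^\circ x\rangle|\le4\,\mathbb E\sup_K|\langle\Pi_I\xi^\psi,K\Pi_{I^c}x\rangle|.$$
Condition on $I$ and $x_{I^c}$. Then $m=\Pi_{I^c}x$ is a fixed vector of length at most $\sqrt N$. The vector $x_I$ has an Ising distribution with the same conditional log odds, and its interaction matrix is a principal submatrix of $J$. So $\Pi_I\xi^\psi$ is conditionally $C$-subgaussian. Now apply (6) and Definition 1. ∎

**Proof of Theorem 2.** Fix $M$. It suffices to show that the normalized errors in (4) and (5) tend to zero in probability along every sequence of problems with $\delta\to0$ and $N\to\infty$ to which Theorem 1 applies. In this proof, constants may depend on $M$.

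Stack the observations into vectors $x,f\in\mathbb R^N$, and identify each $p\times p$ matrix $K$ with $I_n\otimes K$. Squared Frobenius norms are thereby multiplied by $n$, so we must show that they are $o_P(N)$. Given $f$, the vector $x$ satisfies the assumptions of Lemma 3 with $J=2\Omega^\circ$.

Call a deterministic set of matrices *thin* if it is a bounded multiple of an $o(1)$-thin set. Call a deterministic set of vectors *negligible* if it has radius $O(\sqrt N)$ and width $o(N)$. By Lemma 2:

- products, transposes and off-diagonal parts of thin sets are thin;
- the diagonals of a thin set form a negligible set;
- a thin set maps a negligible set, or a fixed vector of length $O(\sqrt N)$, to a negligible set.

Sums of negligible sets are negligible. By (6), if $\xi$ is $O(1)$-subgaussian, then $\langle\xi,v\rangle=o_P(N)$ uniformly over $v$ in a negligible set.

Put $\Gamma=\widehat B-B$ and $\Delta=\widehat\Omega-\Omega$. Both lie in the thin set $2M\mathcal C_\delta$. The true and fitted log odds $\lambda,\widehat\lambda$ have length $O(\sqrt N)$, and their difference is
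$$e=\widehat\lambda-\lambda=\Gamma f+\operatorname{diag}\Delta+2\Delta^\circ x.\tag{15}$$
In the first two steps we assume design (F).

*Step 1: the conditional probabilities.* Let $\xi^1=x-\sigma(\lambda)$. By (2),
$$\sum_j\mathrm{kl}(\lambda_j,\widehat\lambda_j)=L_n(\widehat B,\widehat\Omega)-L_n(B,\Omega)+\langle\xi^1,e\rangle\le\delta N+\langle\xi^1,e\rangle.$$
The vector $\Gamma f+\operatorname{diag}\Delta$ lies in a negligible set, and Lemma 3 controls the last term of (15). The right-hand side is therefore $o_P(N)$. This proves the second bound in (4).

Fix $L>0$. At most $CN/L^2$ coordinates have $\max(|\lambda_j|,|\widehat\lambda_j|)>L$. By the Cauchy–Schwarz inequality, they contribute at most $CN/L$ to $\|e\|_1$. On the other coordinates, $\mathrm{kl}(\lambda_j,\widehat\lambda_j)\ge\sigma'(L)e_j^2/2$. As $L$ is arbitrary, $\|e\|_1=o_P(N)$.

Hence there is a deterministic sequence $s\to0$ such that, with probability tending to one,
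$$e\in\mathcal V=\{v:\ \|v\|\le C\sqrt N,\ \|v\|_1\le sN\}.\tag{16}$$
The set $\mathcal V$ is negligible. Indeed, splitting the coordinates of $g$ at the level $s^{-1/2}$ gives
$$w(\mathcal V)\le\sqrt s\,N+CN\big(\mathbb E\,g_1^2\,\mathbf 1\{|g_1|>s^{-1/2}\}\big)^{1/2}=o(N).$$

*Step 2: the interactions.* Fix $L>0$ again. Let $\chi:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $[-L,L]$. Put $\psi=\chi/\sigma'$ and $Q=(\Delta^\circ)^T\Delta^\circ$. By (15),
$$2Qx=(\Delta^\circ)^T(e-\Gamma f-\operatorname{diag}\Delta).$$
On the event (16), the right-hand side lies in a negligible set. Thus $\langle\xi^\psi,Qx\rangle=o_P(N)$. Since $Q$ lies in a thin set, Lemma 3 also gives $\langle\xi^\psi,Q^\circ x\rangle=o_P(N)$. Subtracting,
$$\sum_jQ_{jj}\,\xi_j^\psi x_j=o_P(N).$$

Using $x_j^2=x_j$ and $\sigma'=\sigma(1-\sigma)$, we have the identity
$$\xi_j^\psi x_j=\chi(\lambda_j)+\xi_j^{\psi(1-\sigma)}.$$
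The vector $\xi^{\psi(1-\sigma)}$ is subgaussian by Lemma 3, and $\operatorname{diag}Q$ lies in a negligible set. It follows that $\sum_jQ_{jj}\chi(\lambda_j)=o_P(N)$.

Now $0\le Q_{jj}\le C$, and $\chi(\lambda_j)=1$ for all but $CN/L^2$ indices, with $C$ independent of $L$. Therefore
$$\|\Delta^\circ\|_F^2=\sum_jQ_{jj}\le o_P(N)+CN/L^2.$$
As $L$ is arbitrary, this proves the first bound in (4).

*Step 3: the regression parameter.* Under design (G), Chebyshev's inequality gives $\|f\|^2\le M^2N$ with probability tending to one. Steps 1 and 2 hold along every sequence of fixed designs, and hence uniformly over them. Conditioning on $f$ shows that (4) and (16) remain valid.

Let $\overline\Psi$ be the covariance of the stacked, padded vector $f$. This vector is $\sqrt M$-subgaussian. For any thin set $\mathcal A$, (7) and (6) give
$$\mathbb E\sup_{K\in\mathcal A}\big|\|Kf\|^2-\operatorname{tr}(K\overline\Psi K^T)\big|\le2\,\mathbb E\sup_{K\in\mathcal A}|\langle f,K^TKf'\rangle|=o(N),\tag{17}$$
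where $f'$ is an independent copy of $f$, on which we conditioned.

Taking the inner product of (15) with $\Gamma f$,
$$\|\Gamma f\|^2=\langle f,\Gamma^T(e-\operatorname{diag}\Delta)\rangle-2\langle(\Delta^\circ)^T\Gamma f,x\rangle.$$
On the event (16), the vector $\Gamma^T(e-\operatorname{diag}\Delta)$ lies in a negligible set that does not depend on $f$. So the first term is $o_P(N)$. By (17) and Step 2,
$$\|(\Delta^\circ)^T\Gamma f\|^2\le C\|\Delta^\circ\|_F^2+o_P(N)=o_P(N).$$
As $\|x\|\le\sqrt N$, the second term is also $o_P(N)$.

A last use of (17) gives $\operatorname{tr}(\Gamma\overline\Psi\Gamma^T)=o_P(N)$. Since $\Psi\succeq I/M$, this proves (5). ∎

### A.3 The Remaining Results

**Proof of Theorem 3.** Assume $p_1=p_*=:d$. At least half of the symmetric $d\times d$ matrices $W$ with zero diagonal and off-diagonal entries $\pm1$ satisfy $\|W\|\le C\sqrt d$. By Hoeffding's inequality, a Hamming ball of radius $\frac14\binom d2$ contains a fraction at most $e^{-cd^2}$ of all these sign matrices. A greedy choice thus yields $e^{cd^2}$ matrices with $\|W\|\le C\sqrt d$ and pairwise distances $\|W-W'\|_F^2\ge cd^2$.

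Let $\Omega=I\otimes tW$, where $t^2=c_0\min\{1/d,\ d/N\}$ and $c_0$ is small. Then $\|\Omega\|\le1$. The data consist of $N/d$ independent fibers, each with law $Q_W(z)\propto\exp(tz^TWz)$ on $\{0,1\}^d$.

Under the uniform law $Q_0$, write $z=(\mathbf 1+\eta)/2$. The centered exponent is
$$h=\tfrac t4\big(\eta^TW\eta+2\cdot\mathbf 1^TW\eta\big).$$
We have $t\|W\|\le C\sqrt{c_0}$ and $\|W\|_F^2+\|W\mathbf 1\|^2\le Cd^2$. Jensen's inequality, and the moment generating function bounds of Hanson–Wright and Hoeffding, give
$$\mathrm{KL}(Q_W\,\|\,Q_0)\le\log\mathbb E_{Q_0}e^{2h}\le Ct^2d^2 .$$
The divergence of the whole sample from the uniform law is thus at most $Cc_0d^2$.

For small $c_0$ and large $d$, Fano's inequality shows that $W$ cannot be identified with average probability above $1/2$. The squared distances between the candidates for $\Omega$ are at least $c(p/d)t^2d^2=c\,c_0\,p\min\{1,d^2/N\}$, and the claim follows. ∎

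**Proof of Theorem 4.** The running time is bounded as in Theorem 1(c). In stacked notation, the approximate optimality of $\widehat A$ gives
$$\|(\widehat A-A)f\|^2\le2\langle\epsilon,(\widehat A-A)f\rangle+\delta N.$$
Since $\widehat A-A\in2M\mathcal C_\delta$ and $\|f\|\le M\sqrt N$, Theorem 1(b) and (6) bound the expectation of the right-hand side by $CM^3\delta N$. ∎
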